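# Sharp Sample Complexity of Robust Q-Learning with the Adjacent Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacent $R$-contamination set of Hwang and Hong lets an adversary redirect a fraction $R$ of each transition to a neighboring state. For their ARQ-Learning algorithm, they proved the sample complexity $\tilde O(H^5/(\mu_{\min}\varepsilon^2)+Ht_{\rm mix}/\mu_{\min})$, where $H=1/(1-\gamma)$, assuming that the worst neighbor of every state has already been found. We remove this assumption and show that the same recursion needs only
$$\tilde O\Big(\frac{(1-R)H^4}{\mu_{\min}\varepsilon^2}+(1+RH)\,t_{\rm hit}+\frac1\nu\Big)$$
transitions, for every initialization and every accuracy. Here $t_{\rm hit}$ is the hitting time of the behavior chain, and $\nu$ is the frequency with which nearly worst neighbors are observed. Each of the three terms is necessary. In particular, robustness multiplies the exploration cost of Q-Learning by $1+RH$. We also give a model-free variant that stores no neighboring sets. Finally, we determine the minimax sample complexity of the adjacent model up to one logarithmic factor, and show that a batch form of ARQ-Learning attains it.

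**Index Terms.** Robust reinforcement learning, uncertainty set, Q-Learning, sample complexity.

## I. Introduction

A policy trained in a simulator is usually deployed under somewhat different dynamics. Robust reinforcement learning (RRL) guards against this by optimizing the worst case over an uncertainty set around the nominal Markov decision process (MDP) [1], [2]. The $R$-contamination set [3] is easy to learn with, but it allows a jump to any state in one step. Hwang and Hong [4] proposed the *adjacent* $R$-contamination set, which allows jumps only to states that the nominal MDP can reach in one step.

Their main theorem [4, Theorem 2] states that ARQ-Learning estimates the optimal robust action values to accuracy $\varepsilon$ from
$$\tilde O\Big(\frac{H^5}{\mu_{\min}\varepsilon^2}+\frac{H\,t_{\rm mix}}{\mu_{\min}}\Big)\tag{1}$$
transitions of one trajectory. Here $\mu_{\min}$ is the smallest stationary probability of the behavior chain and $t_{\rm mix}$ is its mixing time. The theorem assumes that every estimated neighboring set contains a worst neighbor [4, Assumption 2]. This paper replaces (1) by a tight bound that does not need the assumption.

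### A. Related Works

For standard asynchronous Q-Learning ($R=0$), the rate (1) is due to Li *et al.* [5]. It was carried over to $R$-contamination in [3] and to the adjacent set in [4]. For $R=0$ and $\varepsilon\le1$, the factor $H^5$ was reduced to $H^4$ in [6], where $H^4$ was also shown to be necessary for Q-Learning. The strongest result we know for that recursion is due to Peng [7]. It gives $\tilde O(H^4/(\mu_{\min}\varepsilon^2)+t_{\rm hit})$ for zero initialization and $\varepsilon\le1$, with the hitting time taken in the reversed chain.

For total variation sets of radius $\sigma$, Jiao and Li [8] designed a Q-Learning method that needs $\tilde O(H^3\min\{H,1/\sigma\}/(\mu_{\min}\varepsilon^2)+Ht_{\rm mix}/\mu_{\min})$ transitions. With a generative model, minimax rates are known for MDPs [9], [10], turn-based games [11] and total variation sets [12]. The cost of finding rare transitions has been studied in worst-path RL [13]. None of these works treats the adjacent set, for which (1) is the best bound we know.

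### B. Challenges

Three obstacles separate the adjacent set from the case $R=0$.

- The Bellman operator contains both a minimum and a maximum. Comparison with an optimal policy, as in [7], no longer leaves a linear recursion.
- The adversary can use, at every step, a transition that the trajectory almost never makes. Values must then propagate repeatedly across the bottlenecks of the chain.
- The neighboring sets are unknown, so the operator changes during learning.

### C. Our Contributions

- We prove a sharper bound for ARQ-Learning without Assumption 2 of [4] and without aperiodicity (Theorem 1). It saves at least a factor $H$ in the first term of (1), and replaces the second term by $(1+RH)t_{\rm hit}$.
- The same theorem covers a windowed variant that stores two numbers per state in place of the neighboring sets. Storing those sets is the memory bottleneck identified in [4].
- We show that ARQ-Learning needs both the statistical term and the term $RH\,t_{\rm hit}$ (Theorem 2). Hence the additive hitting time of [7] persists only while $RH$ is bounded.
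- We give matching minimax upper and lower bounds (Theorems 3 and 4). They also show that, without Assumption 2 of [4], no estimator satisfies (1).

The proof of Theorem 1 has two main tools. The first is a convex transformation of the iterates that absorbs the noise and commutes with both minimum and maximum. It builds on the total variance argument of [9] and the quadratic certificate of [7]. The second is a pathwise inequality saying that normalized visit counts are almost subharmonic. Time reversal was used for a related purpose in [7], through the lifetime of a particle under a fixed policy. Our inequality allows arbitrary data-dependent actions. We also use concentration along the visits to one coordinate [5], [7] and monotone comparison [14].

### D. Outline

Section II fixes the model. Section III treats the online algorithms, Section IV treats the minimax rate, and Section V concludes. All proofs are in the appendices.

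## II. Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite, and write $z=(s,a)$. The nominal MDP has transition laws $p_z$, deterministic costs $c(z)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Fix $R\in[0,1]$, and put $\rho=1-R$ and $H=1/(1-\gamma)$. We write $p_zV=\sum_{s'}p_z(s')V(s')$, and $\|\cdot\|$ is the supremum norm.

The neighboring set of $s$ is $\mathcal N_s=\{s':\sum_ap_{s,a}(s')>0\}$. The adjacent uncertainty set at $z$ consists of all laws $\rho p_z+Rq$ with $q$ supported on $\mathcal N_s$. Its robust Bellman operator [4] is
$$\mathbf TQ(z)=c(z)+\gamma\rho\,p_zV+\gamma R\max_{s'\in\mathcal N_s}V(s'),\qquad V(s)=\min_aQ(s,a).\tag{2}$$
It is a monotone $\gamma$-contraction. Its fixed point $Q^\star$ has entries in $[0,H]$. Put $V^\star(s)=\min_aQ^\star(s,a)$ and $M^\star(s)=\max_{\mathcal N_s}V^\star$.

The learner observes $(z_t,c(z_t),s_{t+1})$ for $0\le t<T$, where $a_t\sim\pi_b(\cdot|s_t)$ and $s_{t+1}\sim p_{z_t}$. The law of $s_0$ is arbitrary.

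**Assumption 1.** The chain $(z_t)$ is irreducible on $\mathcal S\times\mathcal A$.

Let $\mu$ be its stationary law, $\mu(s)=\sum_a\mu(s,a)$, $\mu_{\min}=\min_z\mu(z)$, and
$$t_{\rm hit}=\max_{z,z'}\mathbb E_z\min\{t\ge1:z_t=z'\}.$$
Kac's formula gives $t_{\rm hit}\ge1/\mu_{\min}$. For an aperiodic chain, every pair has probability at least $\mu_{\min}/2$ after $O(t_{\rm mix}\log(2/\mu_{\min}))$ steps. Hence $t_{\rm hit}=\tilde O(t_{\rm mix}/\mu_{\min})$.

Let $B\in[1,H]$ be any upper bound on the span $\max Q^\star-\min Q^\star$. The choice $B=H$ is always valid. Define
$$v(b)=\rho b\min\{1,\rho b\},\qquad\text{so that } v(B)\le(1-R)H.\tag{3}$$

**Definition 1.** For an accuracy $\varepsilon$, the *nearly worst neighbors* of $s$ are
$$\mathcal G_s=\Big\{s'\in\mathcal N_s:\ R\big(M^\star(s)-V^\star(s')\big)\le\frac{\varepsilon}{16H}\Big\},\tag{4}$$
and the *discovery rate* is
$$\nu=\min_s\sum_a\mu(s,a)\,p_{s,a}(\mathcal G_s).\tag{5}$$

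We always have $\nu\ge\mu_{\min}p_{\min}$, where $p_{\min}$ is the least positive transition probability. The rate can be much larger, since rare transitions to harmless states do not reduce it. For $R=0$ we have $1/\nu\le t_{\rm hit}$.

## III. ARQ-Learning: Online Case

### A. Algorithms

Start from any $Q_0$ with entries in $[0,H]$. At time $t$, only the visited entry is updated:
$$Q_{t+1}(z_t)=(1-\alpha)Q_t(z_t)+\alpha\big[c(z_t)+\gamma\rho V_t(s_{t+1})+\gamma RM_t\big],\tag{6}$$
where $V_t(s)=\min_aQ_t(s,a)$. **ARQ-Learning**, in the form analyzed in [4], maximizes over the neighbors seen so far:
$$M_t=\max\{V_t(s_{k+1}):k\le t,\ s_k=s_t\}.\tag{7}$$
This can require storing $|\mathcal S|^2$ edges.

Our windowed variant, **WARQ-Learning**, cuts time into blocks of length $W$. It uses the values recorded in the current and previous blocks:
$$M_t=\max\{V_k(s_{k+1}):k\le t,\ s_k=s_t,\ \lfloor k/W\rfloor\ge\lfloor t/W\rfloor-1\}.\tag{8}$$
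Besides the table $Q_t$, it keeps only two running maxima per state.

### B. Finite-Time Error Bound

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Under Assumption 1, let $0<\varepsilon\le B$, $0<\delta<1$, $L=\log(3T/\delta)$, and*
$$\alpha^{-1}=10^5L\max\{1,\ H^2v(B)/\varepsilon^2\}.\tag{9}$$
*Then $\|Q_T-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$ in each of the following cases.*

*(i) ARQ-Learning is used and*
$$T\ge C_0L\log\frac{2H}\varepsilon\,\Big(\frac{H^3v(B)}{\mu_{\min}\varepsilon^2}+(1+RH)\,t_{\rm hit}+\frac1\nu\Big).\tag{10}$$

*(ii) WARQ-Learning is used with $W\ge C_0L(t_{\rm hit}+1/\nu)$, and*
$$T\ge C_0\log\frac{2H}\varepsilon\,\Big(\frac{LH^3v(B)}{\mu_{\min}\varepsilon^2}+(1+RH)\,W\Big).\tag{11}$$

*Proof:* See Appendix A. ∎

With $B=H$, the learning rate (9) uses no unknown parameter. Taking $\delta=\varepsilon/(2H)$ also bounds the expected error by $2\varepsilon$. The next theorem gives converses in expectation.

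**Theorem 2.** *There is a universal $c_0>0$ such that the following holds for ARQ-Learning with $Q_0=0$ and $H\ge2$.*

*(i) Let $0<\varepsilon\le c_0H\min\{1,\rho H\}$. There is an instance on which, for every constant $\alpha\in(0,1]$, the bound $\mathbb E\|Q_T-Q^\star\|\le\varepsilon$ requires*
$$T\ge c_0\frac{H^3v(H)}{\mu_{\min}\varepsilon^2}.$$
*On this instance, $(1+RH)t_{\rm hit}+1/\nu$ is at most a constant multiple of the right side.*

*(ii) Let $0<\varepsilon\le RH/16$. There are four-state instances with $\mu_{\min}\ge1/6$, $1/\nu\le4t_{\rm hit}$ and arbitrarily large $t_{\rm hit}$ on which $\mathbb E\|Q_T-Q^\star\|\le\varepsilon$ requires*
$$T\ge RH\,t_{\rm hit}/80.$$
*This holds for arbitrary data-dependent learning rates in $[0,1]$, even if the neighboring sets are given.*

*Proof:* See Appendix B. ∎

The remaining terms of (10), $t_{\rm hit}$ and $1/\nu$, are necessary for every estimator by Theorem 4 below.

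### C. Comparison

**Remark 1.** Under Assumption 2 of [4], property (14) in the proof holds from time $0$, and the term $1/\nu$ drops out of (10). The bound is then at most $\tilde O((1-R)H^4/(\mu_{\min}\varepsilon^2)+(1+RH)t_{\rm mix}/\mu_{\min})$, which improves on (1). At $R=0$ and with deterministic costs, (10) gives the rate of [7] for every initialization and all $\varepsilon\le H$.

**Remark 2.** The proof uses $M_t$ only through (14). It therefore covers the robust Q-Learning of [3], where $\mathcal N_s$ is replaced by $\mathcal S$ and $M_t=\max_sV_t(s)$. In that model the last term of (2) is constant in $z$, so we may take $B=1/(1-\gamma\rho)$. For $\varepsilon\le B$ this gives
$$\tilde O\Big(\frac{H^3\min\{H,1/R\}}{\mu_{\min}\varepsilon^2}+(1+RH)\,t_{\rm hit}\Big).$$

## IV. ARQ-Learning: Batch Case

Averaging the ARQ target over all stored transitions gives an operator $\hat{\mathbf T}$. It is (2) with $p_z$ replaced by the empirical law $\hat p_z$, and $\mathcal N_s$ replaced by the observed set $\hat{\mathcal N}_s$. Let $\hat Q$ be its fixed point, with $\hat Q=0$ if some pair is unvisited. This plug-in estimate is computed to accuracy $\varepsilon$ by $\lceil H\log(H/\varepsilon)\rceil$ applications of $\hat{\mathbf T}$.

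**Theorem 3.** *Under Assumption 1, let $0<\varepsilon\le B$, $0<\delta<1$ and $L=\log(3T/\delta)$. For a universal constant $C_0$, if*
$$T\ge C_0L\Big(\frac{H^2v(B)}{\mu_{\min}\varepsilon^2}+t_{\rm hit}+\frac1\nu\Big),\tag{12}$$
*then $\|\hat Q-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof:* See Appendix C. ∎

Call an estimator *$(\varepsilon,\delta)$-correct* on an instance if its error is at most $\varepsilon$ with probability at least $1-\delta$.

**Theorem 4.** *There is a universal $c_0>0$ such that the following holds for $H\ge2$, $R\in[0,1]$ and $0<\delta\le1/8$.*

*(i) Let $1\le B\le H$, $0<\varepsilon\le B/108$, $0<\mu_0\le1/(10B)$ and $\tau_0\ge3/\mu_0$. Suppose an estimator is $(\varepsilon,\delta)$-correct on all instances with span at most $B$, $\mu_{\min}\ge\mu_0$ and $t_{\rm hit}+1/\nu\le\tau_0$. Then*
$$T\ge c_0\log\frac1\delta\,\Big(\frac{H^2v(B)}{\mu_0\varepsilon^2}+\tau_0\Big).$$

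*(ii) Let $0<\varepsilon<RH/64$ and $0<q\le1/2$. There are two instances with the same costs, $t_{\rm hit}\le3$, $t_{\rm mix}\le2$ and $\nu\ge q/3$, such that being $(\varepsilon,\delta)$-correct on both requires $T\ge c_0\log(1/\delta)/q$.*

*Proof:* See Appendix D. ∎

By part (i), the bound (12) is minimax optimal up to replacing $L$ by $\log(1/\delta)$. Its first term is smaller than that of (1) by a factor of at least $H^2$. Letting $q\to0$ in part (ii) shows that no bound in terms of $H$, $\varepsilon$, $\mu_{\min}$ and $t_{\rm mix}$ alone can hold when the neighbors must be learned.

## V. Conclusion

We gave a finite-time bound for ARQ-Learning that requires only irreducibility and in which every term is necessary. We also gave a model-free variant and identified the minimax rate of the adjacent model. Relative to that rate, the online recursion loses a factor $H$ in the statistical term and a factor $1+RH$ in the hitting time.

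As in [4], our guarantees concern the estimation of $Q^\star$. Theorem 2(i) is proved for the worst-case span $B=H$. We leave open whether a method with $O(|\mathcal S||\mathcal A|)$ memory can avoid the factor $1+RH$.

## Appendix A: Proof of Theorem 1

The argument uses Lemmas 1–4, which are stated and proved at the end of this appendix. Put $x=4L$ and $\kappa=1-\gamma\rho$, so that $\kappa H=1+\gamma RH$. For a table $e$, write $\bar e(s)=\max_ae(s,a)$. For a universal $C$, the learning rate satisfies
$$12\alpha x\le\kappa,\qquad\frac H{\alpha\mu_{\min}}\le CL\Big(\frac{H^3v(B)}{\mu_{\min}\varepsilon^2}+RH\,t_{\rm hit}\Big).\tag{13}$$
Indeed, if $R\ge1/2$, then $\kappa\ge1/2$ and $H/\mu_{\min}\le2RHt_{\rm hit}$. If $R<1/2$, then $v(B)\ge B/4$, so $H^2v(B)/\varepsilon^2\ge H/4\ge1/(4\kappa)$.

**Step 1: neighbors.** For ARQ-Learning, put $w=0$ and $t_0=\lceil C_1x(t_{\rm hit}+1/\nu)\rceil$, where $C_1$ is the constant of Lemma 2. For WARQ-Learning, put $w=t_0=2W$. Apply Lemma 2(b) to $[0,t_0)$ in the first case and to each block in the second. On the resulting event, every $t\in[t_0,T)$ satisfies
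$$V_{k'}(s'')\le M_t=V_k(s')\quad\text{for some }k,k'\in[t-w,t],\ s'\in\mathcal N_{s_t},\ s''\in\mathcal G_{s_t}.\tag{14}$$

**Step 2: phases.** Define
$$\tau=\Big\lceil C_1xt_{\rm hit}+\frac2{\alpha\kappa\mu_{\min}}\Big\rceil,\qquad\Theta=\lceil17\kappa H\rceil(\tau+w),\qquad t_j=t_0+j(\Theta+w),$$
and let $J=\lceil\log_2(H/\varepsilon)\rceil$. By (13), either sample size condition gives $t_J\le T$ and $|\mathcal S||\mathcal A|\le1/\mu_{\min}\le T$. It suffices to prove, for $0\le j\le J$, that
$$\|Q_t-Q^\star\|\le2^{-j}H\qquad\text{for all }t\in[t_j-w,T].\tag{15}$$
This holds for $j=0$, because all iterates have entries in $[0,H]$. Assume it for some $j<J$, and put $D=2^{-j}H>\varepsilon$.

Define a comparison sequence by $e_t\equiv1$ for $t\le t_j$. For $t\ge t_j$, change only the visited entry:
$$e_{t+1}(z_t)=(1-\alpha)e_t(z_t)+\alpha\gamma\Big[\rho\,p_{z_t}\bar e_t+R\max_{t-w\le k\le t}\|e_k\|\Big].\tag{16}$$
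By Lemma 4, $\|e_t\|\le1/8$ for $t_j+\Theta\le t\le T$.

**Step 3: noise.** Take $\phi$, $\eta$ and $\Gamma$ from Lemma 1, with
$$I=[\min Q^\star-D,\ \max Q^\star+D]\cap[0,H],\qquad b=B+2D,\qquad\zeta=\frac D{16H}.$$
If $\rho=0$, take $\phi(y)=y$ and $\Gamma=0$ instead. Then (17) and (21) are trivial, so assume $\rho>0$ for the rest of this step.

Fix $z=(s,a)$ and $n\le T$. Let $k_1<k_2<\cdots$ be the visits to $z$ from time $t_j$ on, continuing the process beyond $T$ if necessary. Put $\alpha_0=(1-\alpha)^n$ and $\alpha_i=\alpha(1-\alpha)^{n-i}$ for $1\le i\le n$. These weights sum to one.

If $V_{k_i}$ takes values in $I$, let $\xi_i=V_{k_i}(s_{k_i+1})-p_zV_{k_i}$. In that case let $\Gamma_i$ be the value of $\Gamma$ at the law of $V_{k_i}(s_{k_i+1})$ given the history up to $z_{k_i}$. Otherwise set $\xi_i=\Gamma_i=0$.

Apply (20) successively with $\lambda_i=\eta\alpha_i/\alpha\le\eta$. This gives $\mathbb E\exp\sum_i\lambda_i(\xi_i-\Gamma_i)\le1$. Hence, with probability at least $1-e^{-x}$,
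$$\rho\sum_{i=1}^n\alpha_i(\xi_i-\Gamma_i)\le\frac{10\alpha x\,v(b)}\zeta\le\zeta.\tag{17}$$
For the last inequality, $v(b)/b^2$ is nonincreasing, so $v(b)/D^2\le v(B)(1/D+2/B)^2\le9v(B)/\varepsilon^2$. Thus (9) gives $10\alpha xv(b)/\zeta^2\le92160/10^5<1$. We impose (17) for all $z$ and all $n\le T$.

**Step 4: error from above.** Let $t_j\le t\le T$, and let $n$ be the number of visits to $z$ in $[t_j,t)$. By (14) and (15), the relevant values of $Q_k$, $V_k$ and $M_k$ lie in $I$. Unrolling (6) and using (17),
$$Q_t(z)-\zeta\le\alpha_0Q_{t_j}(z)+\sum_{i=1}^n\alpha_i\big[c(z)+\gamma\rho(p_zV_{k_i}+\Gamma_i)+\gamma RM_{k_i}\big].$$
Apply the increasing function $\phi$. Use $\phi'\le2$ on the left, and Jensen's inequality and (21) on the right. The result is
$$\phi(Q_t(z))\le\alpha_0\phi(Q_{t_j}(z))+\sum_{i=1}^n\alpha_i\big[c(z)+\gamma\rho\,p_z\phi(V_{k_i})+\gamma R\phi(M_{k_i})\big]+3\zeta.\tag{18}$$

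Put $\Delta_t=\phi(Q_t)-Q^\star$ and $m_k=\max_{k-w\le l\le k}\max_{z'}\Delta_l(z')$. Since $\phi$ commutes with the minimum over actions, and by (14),
$$\phi(V_k)-V^\star\le\bar\Delta_k,\qquad R\big(\phi(M_k)-M^\star(s_k)\big)\le Rm_k+\zeta.\tag{19}$$
Subtracting the Bellman equation from (18) now gives
$$\Delta_t(z)\le\alpha_0\Delta_{t_j}(z)+\gamma\sum_{i=1}^n\alpha_i\big[\rho\,p_z\bar\Delta_{k_i}+Rm_{k_i}\big]+4\zeta.$$
The sequence $e_t$ satisfies the same relation with equality and without the term $4\zeta$. On $[t_j-w,t_j]$ we have $\Delta_t\le D+\zeta H\le2D$. Induction on $t$ therefore yields
$$Q_t-Q^\star\le\Delta_t\le2De_t+4\zeta H=2De_t+D/4.$$
This is at most $D/2$ for $t\ge t_j+\Theta=t_{j+1}-w$.

**Step 5: error from below.** Reflect all values by $y\mapsto H-y$, and mark reflected quantities with a tilde. Since $H=1+\gamma H$, the table $\tilde Q_t$ obeys (6) with cost $1-c$ and with $\tilde V_t(s)=\max_a\tilde Q_t(s,a)$. Repeat Steps 3 and 4 on the interval $H-I$.

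Only (19) needs checking. Its first part holds because $\phi$ also commutes with the maximum over actions. For its second part, (14) gives $\tilde M_k\le\tilde V_{k'}(s'')$ with $s''\in\mathcal G_{s_k}$, and (4) gives $R\tilde V^\star(s'')\le R\tilde M^\star(s_k)+\zeta$. Hence $Q^\star-Q_t\le D/2$ on the same range of $t$. This proves (15) for $j+1$.

The event of Step 1 fails with probability at most $T^2e^{-x}$. The events (17), over all phases and both signs, fail with probability at most $2T^3e^{-x}$. Together with Lemma 4, the total is at most $7T^4e^{-x}\le\delta$. ∎

**Lemma 1.** *Let $\rho>0$, $b\ge1$, $0<\zeta\le1$ and $\eta=\rho\zeta/(10v(b))$. Let $I\subseteq[0,H]$ be a closed interval of length at most $b$. There is a convex $\phi:\mathbb R\to\mathbb R$ with $\phi'\ge1$ everywhere, $\phi'\le2$ on $(-\infty,\max I]$, and $0\le\phi(y)-y\le\zeta H$ on $I$, for which the following holds. The law of each $I$-valued variable $U$ determines a number $\Gamma\ge0$ such that*
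$$\log\mathbb Ee^{\lambda(f(U)-\mathbb Ef(U))}\le\lambda^2\Gamma/\eta\tag{20}$$
*for all $\lambda\in[0,\eta]$ and all $1$-Lipschitz $f$ on $I$. Moreover, for all $c\in[0,1]$ and $M\in I$,*
$$\phi\big(c+\gamma\rho(\mathbb EU+\Gamma)+\gamma RM\big)\le c+\gamma\rho\,\mathbb E\phi(U)+\gamma R\phi(M)+\zeta.\tag{21}$$

*Proof:* If $\rho b<1$, take $\phi(y)=y$ and $\Gamma=\eta b^2/8$. Then (20) is Hoeffding's lemma, and (21) follows from $\rho\Gamma=\zeta/80$.

If $\rho b\ge1$, then $\eta b=\zeta/10$. With $m=\min I$, take
$$\phi(y)=y+2\eta(y-m)_+^2,\qquad\Gamma=\eta\operatorname{Var}U.$$
The bounds on $\phi$ follow from $y-m\le\min\{b,H\}$ on $I$. Inequality (20) follows from $e^u\le1+u+u^2$ for $|u|\le1$ and from $\operatorname{Var}f(U)\le\operatorname{Var}U$.

For (21), put $y=\rho\mathbb EU+RM\in I$ and $\omega=\gamma\rho\Gamma\le b$. The argument of $\phi$ is $X=c+\gamma y+\omega\le y+1+\omega$. Since $(1-\gamma)(y-m)^2\le b$,
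$$(X-m)_+^2\le(y-m)^2+4b(1+\omega)\le\gamma(y-m)^2+5b+4b\omega.$$
Hence $\phi(X)\le c+\gamma\phi(y)+2\omega+\zeta$. Finally, $\mathbb E\phi(U)=\phi(\mathbb EU)+2\Gamma$, so convexity gives $\gamma\phi(y)+2\omega\le\gamma\rho\,\mathbb E\phi(U)+\gamma R\phi(M)$. ∎

For a window of consecutive times, let $\ell(z)$ be the number of visits to $z$ divided by $\mu(z)$. Define $\ell(s)$ in the same way for states.

**Lemma 2.** *There is a universal $C_1$ such that the following holds for $x\ge1$ and any fixed window of length $n$.*

*(a) If $n\ge C_1xt_{\rm hit}$, then for each $z$, we have $n/2\le\ell(z)\le2n$ with probability at least $1-2e^{-x}$.*

*(b) If $n\ge C_1x(t_{\rm hit}+1/\nu)$, then for each $s$, the window contains a transition from $s$ into $\mathcal G_s$ with probability at least $1-e^{-x}$.*

*Proof:* (a) Put $h=t_{\rm hit}+1$. Let $X_1,X_2,\dots$ be the successive waiting times for $z$, the first counted from the instant before the window. They are independent, $\mathbb EX_1\le h$, and $\mathbb EX_i=1/\mu(z)\le h$ for $i\ge2$.

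For $X=X_i$, use $X^k\le k\sum_{0\le j<X}(X-j)^{k-1}$. Given the past and $X>j$, the remainder $X-j$ is again a waiting time of mean at most $h$. Induction on $k$ gives Kac's moment bound $\mathbb EX^k\le k!\,h^{k-1}\mathbb EX$. Thus
$$\log\mathbb Ee^{\lambda X}\le(\lambda+2h\lambda^2)\mathbb EX\qquad\text{for }|\lambda|\le1/(2h).$$
If $\ell(z)<n/2$, the sum of the first $\lceil n\mu(z)/2\rceil$ waiting times exceeds $n$, while its mean is at most $n/2+2h$. If $\ell(z)>2n$, the sum of the first $\lceil2n\mu(z)\rceil$ is at most $n$, while its mean is at least $2n-h$. Chernoff's bound with $\lambda=\pm1/(8h)$ bounds each probability by $e^{1-n/(24h)}$.

(b) Excursions from $s$ are i.i.d. with mean length $1/\mu(s)$. Each begins with a transition into $\mathcal G_s$ with probability at least $\nu/\mu(s)$. By Wald's identity, the expected wait for such a transition is at most $h+1/\nu$ from any start. Apply Markov's inequality to $\lceil x\rceil$ consecutive blocks of length $\lceil e(h+1/\nu)\rceil$. ∎

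**Lemma 3.** *Fix a window, $x\ge1$ and $0<\lambda\le1$. With probability at least $1-2|\mathcal S||\mathcal A|e^{-x}/\mu_{\min}$, every $z$ satisfies*
$$\sum_{s'}p_z(s')\min_{a'}\ell(s',a')\ge(1-2\lambda)\ell(z)-\frac{3x}{\lambda\mu_{\min}}.\tag{22}$$

*Proof:* The law of the trajectory has density at most $1/\mu_{\min}$ with respect to the stationary one. We may therefore assume stationarity, at the price of this factor.

Let $N$ be a finite sum of adapted indicators, and let $A$ be the sum of their conditional means. Then $\mathbb E\exp(\pm\lambda N-(e^{\pm\lambda}-1)A)\le1$. Hence each of
$$N\ge(1-\lambda)A-x/\lambda,\qquad A\ge(1-\lambda)N-x/\lambda$$
fails with probability at most $e^{-x}$.

First let $N$ count the visits to $(s',a')$, conditioning at time $k$ on the past and on $s_k$. Then $A=\mu(s',a')\ell(s')$, so
$$\ell(s',a')\ge(1-\lambda)\ell(s')-x/(\lambda\mu_{\min}).$$

Next let $N$ count the visits to $z$, and reveal the trajectory backward. Given $z_{k+1},z_{k+2},\dots$, the event $z_k=z$ has probability $\mu(z)p_z(s_{k+1})/\mu(s_{k+1})\le1$. Shifting the time index by one gives $A\le1+\mu(z)\sum_{s'}p_z(s')\ell(s')$. Hence
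$$\sum_{s'}p_z(s')\ell(s')\ge(1-\lambda)\ell(z)-2x/(\lambda\mu_{\min}).$$
A union bound over all pairs and the last two displays give (22). ∎

**Lemma 4.** *With probability at least $1-4T^4e^{-x}$, in every phase $j$ the sequence (16) satisfies $\|e_t\|\le1/8$ for $t_j+\Theta\le t\le T$.*

*Proof:* Impose Lemma 2(a) on all windows of length $\tau$ in $[0,T)$. Impose Lemma 3, with $\lambda=\kappa/4$, on all windows in $[0,T)$. This has the stated probability. By (13), the last term of (22) is at most $d=1/(\alpha\mu_{\min})$. Also $\kappa\tau\ge2d$.

Let $t_j\le r\le T-\tau$, and suppose that $\|e_k\|\le E$ on $[r-w,r+\tau]$. Let $\ell_t$ refer to the window $[r,t)$, and put $\theta=1/(4\kappa H\tau)$. We claim that
$$e_t\le E(1-\theta\ell_t)\qquad\text{for }r\le t\le r+\tau.$$
This holds at $t=r$. Assume it at $t<r+\tau$, and write $\ell=\ell_t(z_t)\le2\tau$. By (22), the target in (16), including its factor $\gamma$ and divided by $E$, is at most
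$$\gamma-\gamma\rho\theta\big[(1-\kappa/2)\ell-d\big]\le1-\theta\ell-\frac1H+\theta(3\kappa\tau+d)\le1-\theta\ell-\theta d.$$
Here we used $1-\gamma\rho(1-\kappa/2)\le3\kappa/2$ and $1/H=4\kappa\tau\theta$. Therefore
$$e_{t+1}(z_t)\le E(1-\theta\ell-\theta/\mu_{\min})\le E\big(1-\theta\ell_{t+1}(z_t)\big).$$
The other entries do not change, so the claim follows.

Since $\ell_{r+\tau}\ge\tau/2$, we get $\|e_{r+\tau}\|\le E(1-1/(8\kappa H))$. Starting from $\|e_t\|\le1$, induction on $i$ gives
$$\|e_t\|\le\Big(1-\frac1{8\kappa H}\Big)^i\qquad\text{for }t_j+i(\tau+w)-w\le t\le T.$$
Take $i=\lceil17\kappa H\rceil$. ∎

## Appendix B: Proof of Theorem 2

**Part (i).** As in the lower bound of [6], we exploit the bias caused by optimizing over two identical actions.

Put $p=\frac18\min\{1,1/(\rho H)\}$, so that $v(H)=8p\rho^2H^2$. Choose $n\ge1$ with $\gamma^nH^2\le\varepsilon$. The states $0,\dots,n$ form a directed cycle. Under each of two actions, the chain advances with probability $p$ and otherwise stays. The cost is $1$ at state $0$ and $0$ elsewhere. The behavior policy and the initial state are uniform.

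Then $\mu_{\min}=1/(2n+2)$ and $t_{\rm hit}+1/\nu=O(1/(p\mu_{\min}))$. Since $\varepsilon\le8p\rho H^2$, we have $H^3v(H)/\varepsilon^2\ge H/(8p)$. This proves the last assertion of (i).

*Reduction.* Induction gives $Q_t(k,a)\le\gamma^{n+1-k}H$ for $k\ge1$, so $V_t(1)\le\varepsilon/H$. Mark each visit to state $0$ by $(a,\xi)$, where $a$ is the action and $\xi$ indicates an advance. The target at that visit is at most $1+\gamma(1-\rho\xi)V_t(0)+\varepsilon/H$.

Let $F_{a,\xi}$ act on $u\in[0,H]^2$ by replacing $u(a)$ with
$$(1-\alpha)u(a)+\alpha Y,\qquad Y=1+\gamma(1-\rho\xi)\min u.$$
This map is continuous, nondecreasing in $u$, and nonincreasing in $\xi$. Let $u_t$ result from applying these maps to $0$ at the visits before time $t$. Induction gives $Q_t(0,\cdot)\le u_t+\varepsilon$.

Put $\beta=\gamma(1-\rho p)\ge7/16$ and $u^\star=1/(1-\beta)\ge8H/9$. Equation (2) gives $V^\star(0)\ge1+\beta V^\star(0)$, so $V^\star(0)\ge u^\star$. Write $\langle u\rangle$ for the average of the two entries of $u$. The accuracy hypothesis implies
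$$\mathbb E\langle u_T\rangle\ge u^\star-2\varepsilon\ge H/2.$$
Each visit raises $\langle u\rangle$ by at most $\alpha/2$, and the expected number of visits is $2\mu_{\min}T$. Hence
$$\alpha\mu_{\min}T\ge H/2.\tag{23}$$

*Comparison with a stationary law.* For i.i.d. maps $F_1,F_2,\dots$, with $a$ uniform and $\xi$ an independent Bernoulli($p$) variable, let $u=\lim_kF_1\circ\cdots\circ F_k(0)$. This limit is increasing, and its law is invariant under one further independent map.

Extend the stationary trajectory to negative times, and list the visits to $0$ before time $T$, latest first. Their actions are i.i.d. and independent of the states. For $i\ge2$, the $i$th listed visit has $\xi=0$ exactly when it immediately precedes the $(i-1)$th. The reversed chain stays put with probability $1-p$. By its strong Markov property, these marks are i.i.d. Bernoulli($p$) and independent of the first mark.

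The first mark is $0$ only if $s_{T-1}=s_T=0$, which has probability at most $1-p$. By monotonicity, $u$ stochastically dominates $u_T$. Thus $\mathbb E\langle u\rangle\ge u^\star-2\varepsilon$.

Let $X=u(1)-u(2)$ and $m=\mathbb E|X|$. Invariance gives $\mathbb E\langle u\rangle=1+\beta(\mathbb E\langle u\rangle-m/2)$, that is, $u^\star-\mathbb E\langle u\rangle=\beta u^\star m/2$. Hence
$$m\le11\varepsilon/H.\tag{24}$$
For small $c_0$ we also get $\mathbb E\min u\ge7H/8$. Markov's inequality then gives $\mathbb P(\min u\ge H/2)\ge3/4$.

*Fluctuations.* One further map sends $X$ to $(1-\alpha/2)X+\sigma Z$. Here $Z=\alpha(Y-\langle u\rangle)$, and $\sigma$ is a uniform sign independent of $(u,\xi)$. Put $g=\alpha\rho H/8$ and $r=\max\{8m,2g\}$.

When $\min u\ge H/2$, the two possible values of $Z$ differ by at least $2g$. In that case $|Z|\ge g$ with conditional probability at least $p$. Also $\mathbb P(|X|\le r/2)\ge3/4$. So the event $\{|X|\le r/2,\ |Z|\ge g\}$ has probability at least $p/2$.

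Let $\psi(y)=y^2/(2r)$ for $|y|\le r$, and $\psi(y)=|y|-r/2$ otherwise. By convexity, $\frac12[\psi(y+Z)+\psi(y-Z)]-\psi(y)$ is nonnegative and nondecreasing in $|Z|$. It is therefore at least $g^2/(2r)$ when $|y|\le r/2$ and $|Z|\ge g$. Invariance and the $1$-Lipschitz property of $\psi$ give
$$\frac{pg^2}{4r}\le\mathbb E\psi(X)-\mathbb E\psi\big((1-\alpha/2)X\big)\le\frac{\alpha m}2.$$
If $r=2g$, this gives $m\ge\min\{1,\rho H\}/256$, which contradicts (24) for small $c_0$. So $r=8m$, and the display gives $\alpha\le2^{13}m^2/v(H)$. Combining this with (23) and (24) proves (i).

**Part (ii).** There is one action, and there are two clusters $\{0_i,1_i\}$, $i=1,2$. State $0_i$ has cost $0$ and moves to $1_i$. State $1_i$ has cost $1$. It crosses to $1_{3-i}$ with probability $q\le1/2$, and otherwise moves to $0_i$. Direct computation gives $\mu_{\min}\ge1/6$, $\nu\ge q/4$ and $1/q\le t_{\rm hit}\le5/q$.

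By symmetry $V^\star(1_1)=V^\star(1_2)$. Also $V^\star(0_i)=\gamma V^\star(1_i)$, so the adversary always crosses. Hence
$$V^\star(1_i)=\frac H{1+\gamma-\gamma(R+\rho q)}\ge\frac H{1+\gamma}+\frac{RH}8.$$

Put $y_k=\min\{H,\ H/(1+\gamma)+k\}$. We claim that after $k$ crossings, the occupied cluster satisfies $V_t(1_i)\le y_{k+1}$ and $V_t(0_i)\le\gamma y_{k+1}$, and the other cluster satisfies the same bounds with $y_k$. This holds initially.

The target at $0_i$ is at most $\gamma y_{k+1}$. The target at $1_i$ is at most $H$, which suffices if $y_{k+1}=H$. Otherwise $y_k=y_{k+1}-1\le\gamma y_{k+1}$, so both neighbors of $1_i$ have value at most $\gamma y_{k+1}$. The target is then at most $1+\gamma^2y_{k+1}\le y_{k+1}$. A crossing only relaxes the claimed bounds, so the claim follows for any learning rates in $[0,1]$.

After $k$ crossings, the unoccupied cluster thus has error at least $RH/8-k$. The expected number of crossings is at most $qT$. Therefore $qT\ge RH/16$, and $T\ge RHt_{\rm hit}/80$. ∎

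## Appendix C: Proof of Theorem 3

Put $x=4L$. By Lemma 2 and (12), outside an event of probability $3Te^{-x}$, every pair is visited at least $T\mu_{\min}/2$ times and every $\hat{\mathcal N}_s$ meets $\mathcal G_s$.

Apply Lemma 1 with $I=[\min Q^\star,\max Q^\star]$, $b=B$ and $\zeta=\varepsilon/(16H)$. Let $\Gamma_z$ correspond to $V^\star(s')$ with $s'\sim p_z$. If $\rho=0$, take $\phi(y)=y$ and $\Gamma_z=0$, and (25) below is trivial.

The successors at successive visits to $z$ are i.i.d. with law $p_z$. Use (20) with $f=-\phi/2$ and $\lambda=\eta/2$, followed by Chernoff's bound. Take a union bound over $z$ and over the number $n\in[T\mu_{\min}/2,T]$ of visits. Outside an event of probability $T^2e^{-x}$,
$$\rho\big[p_z\phi(V^\star)-\hat p_z\phi(V^\star)-\Gamma_z\big]\le\frac{40x\,v(B)}{n\zeta}\le\zeta.\tag{25}$$

By (21) and $\phi'\ge1$,
$$\phi(Q^\star(z))+\gamma\rho\Gamma_z\le c(z)+\gamma\rho\,p_z\phi(V^\star)+\gamma R\phi(M^\star(s))+\zeta.$$
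By (4) and $\phi'\le2$, we have $R\phi(M^\star(s))\le R\max_{\hat{\mathcal N}_s}\phi(V^\star)+2\zeta$. Together with (25), these inequalities give
$$\phi(Q^\star)\le\hat{\mathbf T}\phi(Q^\star)+4\zeta.$$
The operator $\hat{\mathbf T}$ is monotone, and adding a constant to its argument adds $\gamma$ times that constant to its value. Iterating gives $Q^\star\le\phi(Q^\star)\le\hat Q+4\zeta H=\hat Q+\varepsilon/4$.

For the other direction, reflect all values as in Step 5 of Appendix A. The adversary's term becomes a minimum, and restricting it to $\hat{\mathcal N}_s\subseteq\mathcal N_s$ can only increase it. The same argument gives $\hat Q\le Q^\star+\varepsilon/4$. The total failure probability is at most $5T^2e^{-x}\le\delta$. ∎

## Appendix D: Proof of Theorem 4

Each construction gives two instances whose values differ by more than $2\varepsilon$. A correct estimator then yields a test whose two error probabilities sum to at most $2\delta$. We use two standard facts [15, Chapter 2]. This sum is at least the probability that the two data sets agree under any coupling. It is also at least $\frac12e^{-\rm KL}$, where KL is the Kullback–Leibler divergence between their laws.

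**Part (i), the term $\tau_0$.** Take two states and one action, with switching probability $q=3/\tau_0\le1/(10B)$. Then $\mu_{\min}=1/2$, $t_{\rm hit}=1/q$ and $\nu\ge q/2$. The chain starts at state $0$, which has cost $0$. The cost at state $1$ is either $0$ or $c_1=\frac B2(1-\gamma+\gamma\rho q)\le1$.

In the first case $V^\star=0$. In the second, the difference $d=V^\star(1)-V^\star(0)$ satisfies $d=c_1+\gamma\rho(1-2q)d$, so $d>0$. Then (2) gives $(1-\gamma)V^\star(1)+\gamma\rho qd=c_1$. Since $d\le V^\star(1)$, we get $d\le B/2\le V^\star(1)$.

Both instances are thus in the class, and their values differ by at least $B/2$. Their data agree until the first switch. Hence $2\delta\ge(1-q)^T\ge e^{-2qT}$, and $T\ge(\tau_0/6)\log(1/(2\delta))$.

**Part (i), the statistical term.** Let $n=\lfloor B\rfloor\ge B/2$. If $\rho nH<108\varepsilon$, then $H^2v(B)/\varepsilon^2\le216^2$, and the previous bound suffices. Otherwise put
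$$p=\tfrac14\min\{1,1/(\rho n)\},\qquad\Delta=\frac{27\varepsilon}{\rho nH}\le p.$$

Take states $0,\dots,n$ and two actions. Each state $k\ge1$ has cost $0$ and moves to $k+1$ modulo $n+1$. The behavior policy is uniform there. State $0$ has cost $1$, and either moves to state $1$ or stays. It moves with probability $p$ under action $1$, and with probability $p'\in\{p,p+\Delta\}$ under action $2$. At state $0$, the behavior policy takes action $2$ with probability $2\mu_0(1+np)\le1/4$. The chain starts at state $1$.

Let $\bar p\in[p,2p]$ be the resulting exit probability from $0$. Then $\mu(0)=1/(1+n\bar p)$, so $\mu_0\le\mu(0,2)\le2\mu_0$ and $\mu(0,1)\ge\mu_0$. A lap of the cycle has mean length $n+1/\bar p\le5n$, and it uses every edge at least once on average. Hence $\mu(k,a)\ge1/(10n)\ge\mu_0$ for $k\ge1$, and $\nu\ge1/(5n)$.

The expected time to hit a pair is at most $10n$ if its state is $k\ge1$, and at most $n+1+1/\mu_0$ if its state is $0$. Thus $t_{\rm hit}+1/\nu\le3/\mu_0\le\tau_0$.

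The adversary prefers to stay at $0$, and action $2$ is optimal there. So
$$V^\star(k)=\gamma^{n+1-k}V^\star(0)\quad(k\ge1),\qquad V^\star(0)=\frac1{1-\gamma+\gamma\rho p'(1-\gamma^n)}.$$
The span of $Q^\star$ is at most $1+(\gamma-\gamma^n)H\le n\le B$, so both instances are in the class. Since $n/(2H)\le1-\gamma^n\le n/H$, both denominators are at most $3/(2H)$. The two values of $V^\star(0)$ therefore differ by at least $\rho\Delta nH/9=3\varepsilon$.

Starting at state $1$ delays the first visit to $0$ as much as possible. The expected number of visits to $(0,2)$ is thus at most its stationary value, which is at most $2\mu_0T$. The chain rule for divergence gives
$$\log\frac1{4\delta}\le{\rm KL}\le2\mu_0T\,\frac{\Delta^2}{p(1-p)}=O\Big(\frac{\mu_0T\varepsilon^2}{H^2v(n)}\Big).$$
Since $v(n)\ge v(B)/4$, part (i) follows.

**Part (ii).** Take one action and two states, with costs $c(0)=0$ and $c(1)=1$. State $0$ moves to a uniformly chosen state. In the first instance, state $1$ always moves to $0$. In the second, it stays with probability $q$. The stated bounds on $t_{\rm hit}$, $t_{\rm mix}$ and $\nu$ follow by direct computation.

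Under the worst-case kernel, the chain moves from $0$ to $1$ with probability $f=1-\rho/2\ge1/2$. It moves back with probability $g$, where $g=1$ in the first instance and $g=\rho(1-q)$ in the second. Solving (2) gives
$$V^\star(0)=\frac{\gamma fH}{1-\gamma+\gamma(f+g)}.$$
Both denominators are at most $2$, so the two values differ by at least $\gamma^2fRH/4\ge RH/32>2\varepsilon$. The trajectories can be coupled to agree with probability at least $(1-q)^T$. Hence $T\ge\log(1/(2\delta))/(2q)$. ∎
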